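# A Composite Step Method without Exact PDE Solves: Sharp Local Rates for Compact Control Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superlinear convergence theorem of Schaller, Schiela and Stöcklein for an inexact composite step method relies on exact solves of the linearized state and adjoint equations, and in general on a growing number of them per iteration. We analyze a variant that needs neither. We assume Lipschitz continuous second derivatives, an invertible linearized state operator, second order sufficiency, and a compact linearized control-to-state map on a separable control space. The first $k$ iterations call a state solver and an adjoint solver $k+o(k)$ times each, with arbitrary nonincreasing relative tolerances $\eta_k<1$. The method converges locally with asymptotic factor at most $\lim\eta_k$ per pair of calls, hence R-superlinearly if $\eta_k\to0$. If the state and adjoint sensitivities can be approximated with order $n^{-s}$ in a given basis, the error after $N$ pairs of calls is at most $\big(\prod_{j<N}\max\{\eta_j,(j+1)^{-2s}\}\big)^{1-o(1)}$. Up to the $o(1)$, this is the best worst-case rate of any deterministic method with black-box access to the state equation.

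**AMS MSC:** 49M37, 90C55, 90C06, 65Y20

**Keywords:** composite step methods, inexact PDE solves, superlinear convergence, one-shot methods, lower complexity bounds

## 1. Introduction

Let $Y$ and $U$ be Hilbert spaces, $X=Y\times U$, and let $P$ be a reflexive space. We study the problem

$$\min_{x=(y,u)\in X} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

in which $c:X\to P^\star$ is a differential equation for the state $y$ with control $u$. We write $c'(x)=(A(x),-B(x))$ and $L(x,p)=f(x)+pc(x)$. The expensive operations are solves with $A(x)$ and $A(x)^\star$, and we measure work by their number and accuracy.

A composite step method combines a normal step, which reduces infeasibility, with a tangential step, which reduces the objective. Schaller, Schiela and Stöcklein [17] study an inexact version of the method of [12]. They prove local superlinear convergence if the relative error of the tangential step tends to zero [17, Theorems 6.3 and 6.9]. Their inexactness does not extend to the PDE: every inner conjugate gradient (CG) iteration solves one state and one adjoint equation exactly. The number of inner iterations is not bounded, and no rate is given.

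Later work establishes quadratic convergence on manifolds [18] and cheaper constraint preconditioning [19]. Dimou and O'Neill [4] obtain quadratic convergence with inexact normal steps whose residual is of third order in the step length. Global convergence with inexact solves is treated in [8]. Inexact Newton theory [3] gives the factor $\eta$ if the *whole* optimality system is solved to relative accuracy $\eta$, which in general takes many PDE solves. One-shot methods use only a few solver cycles per step. Their convergence theory asks for sufficiently accurate inner solves or sufficiently cautious control updates [2, 7, 9]. A central aim there is to bound the *retardation*, the factor by which optimization needs more cycles than simulation.

We replace the tangential space by an approximation that is renewed only rarely. Under the assumptions in the abstract, and with asymptotically one inexact state solve and one inexact adjoint solve per iteration, we obtain the following local results.

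1. The method converges for all nonincreasing tolerances $\eta_k<1$, and R-superlinearly if $\eta_k\to0$. The primal-dual convergence is then Q-superlinear if $L_{yu}$ is also compact (Theorem 6.2).
2. If each solve is a single cycle of a convergent stationary iteration, the asymptotic retardation is at most one (Corollary 6.3).
3. If the sensitivities have approximation order $s$, the error after $N$ pairs of solves is at most $\mathcal R_N^{1-o(1)}$, where
$$\mathcal R_N:=\prod_{j=0}^{N-1}\max\{\eta_j,(j+1)^{-2s}\}.\tag{2}$$
No deterministic black-box method guarantees an error below $\mathcal R_N^{1+o(1)}$ (Corollary 7.2).

Several ingredients have a history. Treating a compact operator on a coarse space goes back to two-grid methods [1, 6], see also [16]. That errors in state and adjoint enter the Lagrangian only to second order is the principle of adjoint error correction [15]. Our lower bound refines the resisting oracle technique [13].

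The closest precursors of the second result are the insensitivity of asymptotic Krylov rates to compact perturbations of a fixed linear system [14], and Griewank's essential norm bounds for Broyden-like methods [5]. With exact solves, compactness is known to give superlinear convergence of CG [20] and of reduced quasi-Newton SQP methods [11]. Explicit dimension dependent rates for BFGS can be found in [10]. What we add is the sharp relation (2) between solver accuracy and convergence rate, for nonlinear problems and arbitrary solver errors.

## 2. Definition of exact substeps

We write $z=(x,p)$ and $\|z\|=\|x\|+\|p\|$.

**Assumption 2.1.** The point $z_\star=(x_\star,p_\star)$ satisfies $L'(z_\star)=0$. Near $x_\star$, the maps $f$ and $c$ have Lipschitz continuous second Fréchet derivatives. The operator $A(x_\star):Y\to P^\star$ is an isomorphism, and $L_{xx}(z_\star)$ is elliptic on $\ker c'(x_\star)$.

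This assumption is in force in Sections 2–6. Our exact normal step is $(-A(x)^{-1}c(x),0)$, the starting value of the normal step iteration in [17, Section 7]. The exact multiplier correction is $-A(x)^{-\star}L_y(z)$. The exact tangential step lies in the range of the operator $T(z)$ given by

$$S(z)=A(x)^{-1}B(x),\quad Q(z)=-A(x)^{-\star}\big(L_{yy}(z)S(z)+L_{yu}(z)\big),\quad T(z)v=(S(z)v,\,v,\,Q(z)v).\tag{3}$$

Thus $(S(z)v,v)$ runs through $\ker c'(x)$, and $Q(z)v$ predicts the corresponding change of the multiplier. These operators are Lipschitz continuous near $z_\star$.

Operators without an argument are evaluated at $z_\star$. We put $K=L''(z_\star)$ and $H(v,v')=L_{xx}((Sv,v),(Sv',v'))$, so that $H$ is elliptic on $U$. For $h=(h_y,h_u,h_p)$ we define the state and adjoint defects

$$D_1h=h_y-Sh_u,\qquad D_2h=h_p+A^{-\star}(L_{yy}h_y+L_{yu}h_u).$$

**Lemma 2.2.** *The expression $\|D_1h\|+\|D_2h\|+\|h_u\|$ is an equivalent norm on $X\times P$. We have $D_1T=0$, $D_2T=0$, and*

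$$K(h,g)=(D_2h)\,Ag_y+g_p\,AD_1h\qquad\text{if }g_u=0,\tag{4}$$

$$K(Tv,h)=H(v,h_u)\qquad\text{for all }v,h.\tag{5}$$

*Proof.* From $h_u$, $D_1h$ and $D_2h$ one recovers first $h_y$ and then $h_p$ by bounded operators. The identities $D_iT=0$ follow from (3). For $g_u=0$,

$$K(h,g)=(L_{yy}h_y+L_{yu}h_u+A^\star h_p)g_y+g_p(Ah_y-Bh_u),$$

which is (4). Since $h-Th_u$ has no control component, (4) gives $K(Tv,h)=K(Tv,Th_u)$. This equals $H(v,h_u)$, because both primal components lie in $\ker c'(x_\star)$. □

For $z=z_\star+h$, Taylor's theorem yields

$$A(x)^{-1}c(x)=D_1h+O(\|h\|^2),\quad A(x)^{-\star}L_y(z)=D_2h+O(\|h\|^2),\quad L'(z)=Kh+O(\|h\|^2).\tag{6}$$

## 3. Inexact computation of steps

### 3.1. Normal step and Lagrange multiplier

A *state call* at $x$ with right-hand side $g\in P^\star$ and tolerance $\eta$ returns some $\tilde y$. An *adjoint call* with right-hand side $g'\in Y^\star$ returns some $\tilde p$. For $x$ near $x_\star$ we require only

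$$\|\tilde y-A(x)^{-1}g\|\le\eta\|A(x)^{-1}g\|,\qquad\|\tilde p-A(x)^{-\star}g'\|\le\eta\|A(x)^{-\star}g'\|.\tag{7}$$

The solver may be nonlinear and may change from call to call. Any fixed equivalent norms on $Y$ and $P$ may be used in (7), and $D_1h$, $D_2h$ are then measured in those norms. Iteration $k$ uses the tolerance $\eta_k$, where

$$1>\eta_0\ge\eta_1\ge\dots\ge0.$$

### 3.2. Tangential step

We replace $T(z)$ by $T_kv=(S_kv,v,Q_kv)$ with bounded linear operators $S_k$ and $Q_k$. Let $z'$ be the point reached after the normal step and the multiplier correction. We minimize the quadratic model of the Lagrangian on the range of $T_k$:

$$\min_{v\in U}\ rv+\tfrac12H_k(v,v),\qquad r=T_k^\star L'(z'),\quad H_k=T_k^\star L''(z')T_k.\tag{8}$$

If $T_k$ is stored, this involves no PDE solve.

Damping follows the pattern of [17, Section 4.2]. It uses a parameter $\rho_{\rm elbow}\in\,]0,1[$, trust region radii $\Gamma_k\ge\Gamma_{\min}>0$, and Lipschitz estimates $0\le[\omega_f]_k\le\omega_{\max}$. Any sequences with these bounds are admitted. Our analysis is local and does not include acceptance tests.

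**Algorithm 1** (composite step method). For $k=0,1,\dots$:

1. Choose $T_k$.
2. Obtain $\Delta y$ from one state call at $x_k$ with right-hand side $-c(x_k)$. Set $\Delta n=(\Delta y,0)$, $\nu=\min\{1,\rho_{\rm elbow}\Gamma_k/\|\Delta n\|\}$ and $x'=x_k+\nu\Delta n$.
3. Obtain $\delta p$ from one adjoint call at $x'$ with right-hand side $-L_y(x',p_k)$. Set $p'=p_k+\delta p$.
4. Apply CG to (8), starting from $v=0$, with a fixed symmetric elliptic preconditioner on $U$. Stop when $\|r+H_kv\|\le\gamma_k\|r\|$ for a given $\gamma_k\in[0,1]$, when nonpositive curvature occurs, or after $k+1$ steps. If $\|v\|>(k+1)\|r\|$, set $v=0$.
5. With $\Delta t=(S_kv,v)$ and $\delta x=\nu\Delta n+\tau\Delta t$, let $\tau\in[0,1]$ minimize
$$\tau\,rv+\frac{\tau^2}2H_k(v,v)+\frac{[\omega_f]_k}6\|\delta x\|^3\quad\text{s.t.}\quad\|\delta x\|\le\Gamma_k.\tag{9}$$
6. Set $x_{k+1}=x_k+\delta x+\delta s$ and $p_{k+1}=p'+\tau Q_kv$.

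The correction $\delta s$ may be any vector with $\|\delta s\|\le C\|\delta x\|^2$, for instance a simplified normal step. When counting calls we take $\delta s=0$.

## 4. Influence of the errors on one iteration

From now on, constants depend only on the bounds and the neighborhood in Assumption 2.1, on the chosen norms, and on the parameters and sequences prescribed in the algorithm and in the hypotheses. They do not depend on $k$ or on the particular solver errors.

Fix an iteration $k$. We write $\eta=\eta_k$, $h=z_k-z_\star$ and

$$E=\|h\|,\qquad a=\|D_1h\|,\qquad b=\|D_2h\|,\qquad w=\|h_u\|.$$

A prime or a subscript $+$ denotes the same quantity at $z'$ or $z_{k+1}$. We assume that, with a fixed constant $C_T$,

$$\|S_k-S\|\le C_T\,\xi,\qquad\|Q_k-Q\|\le C_T\,\zeta,\qquad0<\xi\le\zeta\le1,\tag{10}$$

and we abbreviate $d=\eta(\zeta a+\xi b)$. The statements of this section hold for $E,\xi\le\varepsilon_0$ and $k\ge k_0$, with suitable constants $\varepsilon_0>0$ and $k_0$. Neither $\eta$ nor $\zeta$ has to be small.

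**Lemma 4.1.** *We have $\nu=1$, $E'\le CE$, $h'_u=h_u$, and*

$$a'\le\eta a+CE^2,\qquad b'\le\eta(b+Ca)+CE^2.$$

*Proof.* By (6) and (7), $\|\Delta y+D_1h\|\le\eta a+CE^2$. In particular $\|\Delta y\|\le2a+CE^2$, so $\nu=1$ for small $E$. The normal step adds $\Delta y$ to $D_1h$ and $A^{-\star}L_{yy}\Delta y$ to $D_2h$. The adjoint defect at $(x',p_k)$ therefore has norm at most $b+Ca+CE^2$.

The multiplier correction adds $\delta p$ to this defect and leaves the state defect unchanged. Applying (6) and (7) at $(x',p_k)$ gives $\|\delta p\|\le CE$ and the bound for $b'$. □

**Lemma 4.2.** *The data of (8) satisfy*

$$\|H_k-H\|\le C(\xi\zeta+E),\qquad\|r-Hh_u\|\le C(d+E^2).$$

*Proof.* The operator $F=T_k-T$ has no control component, so $K(Tv,Fv')=0$ by (5). Hence

$$K(T_kv,T_kv')=H(v,v')+K(Fv,Fv').$$

By (10), $\|D_1F\|\le C\xi$ and $\|D_2F\|\le C\zeta$. Now (4) gives $|K(Fv,Fv')|\le C\xi\zeta\|v\|\|v'\|$. Since $L''(z')=K+O(E)$, the first estimate follows.

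By (5) and (6),

$$rv=H(h_u,v)+K(h',Fv)+O(E^2)\|v\|.$$

By (4), the middle term is at most $C(\xi b'+\zeta a')\|v\|$ in modulus. Lemma 4.1 and $\xi\le\zeta$ give the second estimate. □

Thus $H_k$ is uniformly elliptic and bounded if $\varepsilon_0$ is small. By the standard condition number estimate, the relative CG residual after $i$ steps is at most $Cq_1^i$ for a constant $q_1<1$. We put $\hat\gamma_k=\max\{\gamma_k,q_1^k\}$.

**Lemma 4.3.** *The tangential step satisfies*

$$\|v\|\le C(w+d+E^2),\qquad\|h_u+v\|\le C\big((\xi\zeta+\hat\gamma_k)w+d+E^2\big),\qquad(1-\tau)\|v\|\le CE^2.$$

*Proof.* A CG iterate minimizes (8) on a subspace that contains it, so $rv+H_k(v,v)=0$. Hence $\|v\|\le C\|r\|$, and $v$ is not reset for $k\ge k_0$. Lemma 4.2 gives $\|r\|\le C(w+d+E^2)$ and thus the first estimate. The second follows from $\|r+H_kv\|\le C\hat\gamma_k\|r\|$ and

$$H(h_u+v)=(Hh_u-r)+(r+H_kv)+(H-H_k)v.$$

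Since $\|\Delta n\|+\|\Delta t\|\le CE\le\Gamma_{\min}$, the value $1$ is admissible in (9). Comparing it with the minimizer $\tau$ and using $rv=-H_k(v,v)$, we get

$$\tfrac12(1-\tau)^2H_k(v,v)\le\frac{\omega_{\max}}6\Big|\|\Delta n+\Delta t\|^3-\|\Delta n+\tau\Delta t\|^3\Big|\le CE^2(1-\tau)\|v\|.$$

Ellipticity yields the third estimate. □

**Proposition 4.4.** *One iteration of Algorithm 1 satisfies*

$$a_+\le\eta a+C\xi(w+d)+CE^2,\tag{11}$$

$$b_+\le\eta b+C\eta a+C\zeta(w+d)+CE^2,\tag{12}$$

$$w_+\le C(\xi\zeta+\hat\gamma_k)w+Cd+CE^2.\tag{13}$$

*Proof.* By Lemma 4.3 and the bound on $\delta s$, we have $h_+=h'+T_kv+O(E^2)$. Moreover $\|D_1T_k\|=\|D_1F\|\le C\xi$ and $\|D_2T_k\|=\|D_2F\|\le C\zeta$. Now apply Lemmas 4.1 and 4.3. □

The leading terms $\eta a$ and $\eta b$ carry no constant. This is why the rate of the solver will be inherited without loss.

## 5. Local convergence analysis

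Let $E_k=\|z_k-z_\star\|$ and $\hat E_k=\max_{k/2\le j\le k}E_j$. No compactness is needed in this section.

**Assumption 5.1.** There are nonincreasing sequences with $\xi_k\to0$ and $(k+1)^{-m}\le\xi_k\le\zeta_k\le1$ for some $m>0$, such that

$$\|S_k-S\|\le C_T\max\{\xi_k,\hat E_k\},\qquad\|Q_k-Q\|\le C_T\max\{\zeta_k,\hat E_k\},\qquad\gamma_k\le C_T\,\xi_k\zeta_k,\tag{14}$$

as long as $z_0,\dots,z_k$ lie in a fixed neighborhood of $z_\star$.

### 5.1. Linear convergence

**Lemma 5.2.** *Under Assumption 5.1 there is $q<1$ such that $E_k\le Cq^kE_0$ for all $k$, provided that $E_0$ is sufficiently small.*

*Proof.* We use Proposition 4.4 with $\xi=\max\{\xi_k,\hat E_k\}$ and $\zeta=\max\{\zeta_k,\hat E_k\}$. Put $\mu_k=\xi_k+\hat\gamma_k+\hat E_k$. If $k\ge k_0$ and $\mu_k$ is small, then

$$a_+\le\eta_0a+C\mu_kE,\qquad w_+\le Ca+C\mu_kE,\qquad b_+\le\eta_0b+C(a+w)+C\mu_kE.$$

For $\kappa\in\,]0,1]$, the equivalent norm $\Phi=a+\kappa w+\kappa^2b$ therefore satisfies

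$$\Phi_+\le(\eta_0+2C\kappa)\Phi+3C\mu_kE.$$

Fix $\kappa$ and $q$ with $\eta_0+2C\kappa<q<1$. There is $\varepsilon_1\in\,]0,\varepsilon_0]$ such that $\Phi_+\le q\Phi$ whenever $k\ge k_0$ and $\mu_k\le\varepsilon_1$. Choose $k_1\ge k_0$ with $\xi_k+\hat\gamma_k\le\varepsilon_1/2$ for $k\ge k_1$.

In the first $k_1$ iterations, $\Delta n$, $\delta p$ and $r$ are $O(E_k)$, and step 4 enforces $\|v\|\le(k+1)\|r\|$. Hence $E_k\le CE_0$ for $k\le k_1$ if $E_0$ is small. After decreasing $E_0$ further, induction gives $\hat E_k\le CE_0\le\varepsilon_1/2$ and $\Phi_+\le q\Phi$ for all $k\ge k_1$. □

### 5.2. The rate of convergence

**Theorem 5.3.** *Let Assumptions 2.1 and 5.1 hold, and let $E_0$ be sufficiently small. Then $z_k\to z_\star$, and*

$$E_k\le C\,\xi_k^{-3}E_0\prod_{j=0}^{k-1}\Big(\sqrt{\eta_j}+C\sqrt{\xi_j\zeta_j}\Big)^2.\tag{15}$$

*For all large $k$ we also have $E_{k+1}\le C(\eta_k+\zeta_k)E_k$, and if $\eta_k=0$, then $\|x_{k+1}-x_\star\|\le C\xi_k\|x_k-x_\star\|$.*

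*Proof.* Put $\theta_k=\sqrt{\xi_k\zeta_k}$ and $\lambda_k=(\sqrt{\eta_k}+\theta_k)^2\le4$. By Lemma 5.2, $\hat E_k$ decays exponentially, whereas $\xi_k\ge(k+1)^{-m}$. So there is $k_2$ such that, for $k\ge k_2$,

$$\hat E_k\le\xi_k^5,\qquad\hat\gamma_k\le C\theta_k^2,$$

and Proposition 4.4 applies with $\xi=\xi_k$ and $\zeta=\zeta_k$.

Let $C_1$ be a common constant for (11) and (12), and let $M=2C_1$. We use the norms

$$\Psi_k=\zeta_k\lambda_k\,a+\xi_k\theta_k\sqrt{\lambda_k}\,b+M\theta_k^2\,w.$$

All three weights are nonincreasing in $k$, and $C^{-1}\xi_k^3E\le\Psi_k\le CE$.

Fix $k\ge k_2$ and omit the index. Let $\Psi_+$ be the value of the same norm at $z_{k+1}-z_\star$. We multiply (11)–(13) by the respective weights and add. Using $\xi\zeta=\theta^2$ and $\theta\sqrt\lambda\le\lambda$, we obtain

$$\Psi_+\le\eta\big(\zeta\lambda a+\xi\theta\sqrt\lambda\,b\big)+2C_1\lambda\theta^2w+C\big(\eta\xi\theta\sqrt\lambda\,a+\theta^2d+\theta^4w+E^2\big).$$

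The first two terms together are at most $\lambda\Psi$. Since $\xi\le\zeta$ and $\eta\le\lambda$, the remaining ones satisfy

$$\eta\xi\theta\sqrt\lambda\,a\le\theta\sqrt\eta\,\Psi,\qquad\theta^2d\le\theta^2(\zeta\lambda a)+\theta\sqrt\eta\,\big(\xi\theta\sqrt\lambda\,b\big)\le(\theta^2+\theta\sqrt\eta)\Psi,$$

$$\theta^4w\le C\theta^2\Psi,\qquad E^2\le\xi^5E\le C\theta^2\Psi.$$

Consequently $\Psi_+\le(\sqrt\eta+C\theta)^2\Psi$.

Passing from the weights of step $k$ to those of step $k+1$ does not increase the norm, so these inequalities can be multiplied. This gives (15) with the product starting at $k_2$. The first $k_2$ factors are bounded below by positive constants and $E_k\le CE_0$, so (15) holds as stated.

The bound $E_{k+1}\le C(\eta_k+\zeta_k)E_k$ follows directly from (11)–(13).

If $\eta_k=0$, then $p'=-A(x')^{-\star}f_y(x')$ does not depend on $p_k$. We may therefore apply Proposition 4.4 at $(x_k,p_\star)$ with the same $T_k$. There $E=\|x_k-x_\star\|$ and $d=0$, so

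$$\|x_{k+1}-x_\star\|\le C(a_++w_+)\le C\xi_k\|x_k-x_\star\|.\qquad\square$$

**Remark 5.4.** The regime of [17] corresponds to $\eta_k=0$, $T_k=T(z_k)$ and $\gamma_k\to0$. Assumption 5.1 then holds with $\xi_k=\zeta_k=\max\{(k+1)^{-1},\sup_{j\ge k}\sqrt{\gamma_j}\}$. The last assertion of Theorem 5.3 recovers, for Algorithm 1, the Q-superlinear convergence of $x_k$ proved there.

## 6. Approximation of the tangential space

We now construct $T_k$ at asymptotically negligible cost. Let $U$ be separable and let $(\varphi_i)$ be any orthonormal basis, padded with zeros if it is finite. Let $\Pi_n$ be the orthogonal projection onto $\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$.

For $k\ge2$ we write $\ell=\lfloor\log_2k\rfloor$, and for $k\le1$ we write $\ell=0$. We set

$$n_\ell=\lceil2^\ell/(\ell+1)^4\rceil,\qquad\gamma_k=2^{-\ell^2}.$$

The sequence $n_\ell$ is nondecreasing and unbounded.

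**Algorithm 2** (choice of $T_k$). For $k\le1$, set $S_k=0$ and $Q_k=0$. If $k=2^\ell$ with $\ell\ge1$, do the following for $i=1,\dots,n_\ell$:

1. Compute $y_i$ by $\ell^2$ steps of iterative refinement for $A(x_k)y=B(x_k)\varphi_i$. Start from zero and use one state call per step.
2. Compute $q_i$ in the same way, with adjoint calls, for $A(x_k)^\star q=-L_{yy}(z_k)y_i-L_{yu}(z_k)\varphi_i$.

Then set $S_kv=\sum_i\langle\varphi_i,v\rangle y_i$ and $Q_kv=\sum_i\langle\varphi_i,v\rangle q_i$. For all other $k$, keep $T_k=T_{k-1}$.

Let $N_k$ be the number of state calls used to compute $z_k$. It equals the number of adjoint calls.

**Lemma 6.1.** *We have $N_k=k+O(k/\log^2k)$. For every $m>0$, and as long as the iterates stay near $z_\star$,*

$$\|S_k-S\|\le\|S(I-\Pi_{n_\ell})\|+C_m(k+1)^{-m}+C\hat E_k.\tag{16}$$

*The same estimate holds with $Q$ in place of $S$.*

*Proof.* The count follows from $N_k=k+\sum_{2^\ell<k}\ell^2n_\ell$. Estimate (16) is trivial for $k\le1$, so let $k\ge2$ and $\bar z=z_{2^\ell}$.

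By (7), each refinement step multiplies the error by at most $\eta_0$. Thus $\|y_i-S(\bar z)\varphi_i\|\le C\eta_0^{\ell^2}$, and consequently $\|q_i-Q(\bar z)\varphi_i\|\le C\eta_0^{\ell^2}$. The Cauchy–Schwarz inequality gives

$$\|S_k-S(\bar z)\Pi_{n_\ell}\|+\|Q_k-Q(\bar z)\Pi_{n_\ell}\|\le C\,2^{\ell/2}\eta_0^{\ell^2}\le C_m(k+1)^{-m}.$$

Finally, $\|S(\bar z)-S\|+\|Q(\bar z)-Q\|\le C\hat E_k$, because $2^\ell>k/2$. □

We can now state the main result.

**Theorem 6.2.** *Let Assumption 2.1 hold, let $U$ be separable, and let $S=A^{-1}B$ be compact. Let $(\eta_k)$ be any nonincreasing sequence in $[0,1[$, with limit $\eta_\infty$. If $E_0$ is sufficiently small, then Algorithm 1 combined with Algorithm 2 converges to $z_\star$, with $N_k/k\to1$. Moreover:*

*(a) We have $\limsup_{k\to\infty}E_k^{1/N_k}\le\eta_\infty$.*

*(b) If $\eta_k\to0$ and $L_{yu}:U\to Y^\star$ is compact, then $z_k$ converges Q-superlinearly. If $\eta_k=0$ for large $k$, then $x_k$ converges Q-superlinearly, without any condition on $L_{yu}$.*

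*(c) Suppose that, for some $s>0$ and all $n\ge0$,*

$$\max\{\|S(I-\Pi_n)\|,\ \|Q(I-\Pi_n)\|\}\le C_S\,(n+1)^{-s}.\tag{17}$$

*Then for every $\varepsilon\in\,]0,1[$ there is $C_\varepsilon$ such that, with $\mathcal R_N$ from (2),*

$$E_k\le C_\varepsilon\,\mathcal R_{N_k}^{\,1-\varepsilon}\,E_0\qquad\text{for all }k.$$

*Proof.* Set

$$\xi_k=\min\big\{1,\max\{(k+1)^{-1},\|S(I-\Pi_{n_\ell})\|\}\big\},\qquad\zeta_k=\min\big\{1,\max\{\xi_k,\|Q(I-\Pi_{n_\ell})\|\}\big\}.$$

Both sequences are nonincreasing. Since $S$ is compact and the orthogonal projections $\Pi_n$ converge strongly to $I$, we have $\xi_k\to0$. By Lemma 6.1, Assumption 5.1 holds, so Theorem 5.3 applies.

(a) The factors in (15) tend to $\eta_\infty$. Also $\xi_k^{-3/k}\to1$ and $N_k/k\to1$.

(b) If $L_{yu}$ is compact, then so is $Q$ by (3), and $\zeta_k\to0$. Both claims now follow from the one-step estimates in Theorem 5.3.

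(c) By Lemma 6.1 and (17), Assumption 5.1 also holds with $\xi_k=\zeta_k=n_\ell^{-s}$. This sequence satisfies

$$(k+1)^{-s}\le\xi_k\le C(k+1)^{-s}\log^{4s}(k+2).$$

Put $m_j=\max\{\eta_j,(j+1)^{-2s}\}$. We claim that

$$(\sqrt{\eta_j}+C\xi_j)^2\le m_j^{1-\varepsilon/2}\qquad\text{for all large }j.$$

If $\eta_\infty>0$, the two sides tend to $\eta_\infty$ and to the larger number $\eta_\infty^{1-\varepsilon/2}$. If $\eta_\infty=0$, the left side is at most $C_\varepsilon m_j^{1-\varepsilon/4}$, and $m_j\to0$. This proves the claim, and (15) gives

$$E_k\le C_\varepsilon(k+1)^{3s}\,\mathcal R_k^{1-\varepsilon/2}E_0.$$

By Lemma 6.1, $\mathcal R_k/\mathcal R_{N_k}\le N_k^{2s(N_k-k)}=e^{o(k)}$. Since $m_j\le m_1<1$ for $j\ge1$, the sequence $\mathcal R_N$ decays at least geometrically. The subexponential factors are therefore bounded by $C_\varepsilon\mathcal R_{N_k}^{-\varepsilon/2}$. □

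**Corollary 6.3.** *Let Assumption 2.1 hold, let $U$ be separable, and let $S$ be compact. Let $\tilde A:Y\to P^\star$ be an isomorphism such that $G=I-\tilde A^{-1}A$ has spectral radius $\rho<1$. Let each call consist of one application of $\tilde A^{-1}$ or $\tilde A^{-\star}$. Then the method converges locally, and $\limsup_kE_k^{1/N_k}\le\rho$.*

*Proof.* Let $\rho<\eta'<\eta<1$. In the equivalent norm $\sum_{j\ge0}(\eta')^{-j}\|G^jy\|$, the operator $G$ has norm at most $\eta'$. The operator $I-\tilde A^{-\star}A^\star=(\tilde AG\tilde A^{-1})^\star$ has the same spectral radius, so $P$ can be renormed likewise. By continuity, (7) holds in these norms with tolerance $\eta$ near $x_\star$. The iterates do not depend on $\eta$ or on these norms.

One fixed choice of $\eta$ gives Assumption 5.1 and, by Lemma 5.2, local linear convergence. For any other $\eta\in\,]\rho,1[$, condition (7) then holds from some iteration on. Given linear convergence and (14), the proof of (15) uses (7) only for $k\ge k_2$, and $k_2$ may be increased. Hence the upper limit is at most $\eta$, for every $\eta>\rho$. □

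**Remark 6.4.** Only PDE solves are counted. The method also stores $2n_\ell=o(k)$ vectors and performs $O(\log^2k)$ CG steps in $U$ in iteration $k$. The proofs of (a), (b) and Corollary 6.3 remain valid if $n_\ell$ increases to infinity arbitrarily slowly.

## 7. Optimality of the rate

Let $Y=U=P$ be the space of square summable sequences, with standard basis $(\varphi_i)$. Given $\epsilon>0$, we consider the problems

$$\min\ \tfrac12\|y\|^2+\tfrac12\|u\|^2-\epsilon\langle\varphi_1,u\rangle\quad\text{s.t.}\quad y-Su=0\tag{18}$$

with unknown $S$ and $\|S\|\le1$. They satisfy Assumption 2.1 with uniform constants. Furthermore $Q=-S$, $(I+S^\star S)u_\star=\epsilon\varphi_1$ and $\|z_\star\|\le3\epsilon$. The starting point $z_0=0$ is thus as close to the solution as we wish.

A *black-box method* is a deterministic method that learns about $S$ only in two ways:

- In its state call number $n=0,1,\dots$ it submits $(y,u)$ and receives $y-Su$ with relative error at most $\eta_n$.
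- In an adjoint call it submits $y$ and receives $S^\star y$ exactly.

In other words, constraint residuals may be passed to the solver or paired with multipliers, but are not inspected otherwise. This is in the spirit of the affine covariance of [12, 17]. The method of Theorem 6.2 is of this type, since its state call number $n$ occurs in an iteration $k\le n$, and $\eta_n\le\eta_k$.

**Theorem 7.1.** *Let $\sigma\in\,]0,1]$ and $\vartheta=\sigma^2/6$. Consider a black-box method that returns a control $\hat u$ after at most $N$ state calls and any prescribed finite number of adjoint calls. Then there are an operator $S$ with $\|S\|\le\sigma$ and $S=S\Pi_{2N+3}$, and admissible answers to all calls, such that*

$$\|\hat u-u_\star\|\ge\frac\vartheta4\,\|z_\star\|\prod_{n=0}^{N-1}\max\{\eta_n,\vartheta\}.$$

*Proof.* We may assume that exactly $N$ state calls are made.

*The operator.* Call an index $n<N$ *accurate* if $\eta_n<\vartheta$, and call $N$ accurate as well. Split $\{0,\dots,N\}$ into consecutive blocks $I_1,\dots,I_J$, each of which ends with its only accurate index $e_j$. For $n\in I_j$ put

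$$R_n=\prod_{i\in I_j,\ i<n}\eta_i,\qquad\beta_n=R_n\sqrt{1-\eta_n^2}\ \ (n\ne e_j),\qquad\beta_{e_j}=R_{e_j}.$$

Then $\sum_{i\in I_j,\,i\ge n}\beta_i^2=R_n^2$.

We will choose orthonormal vectors $g_0,\dots,g_N\in Y$ and orthonormal vectors $v_1=\varphi_1,v_2,\dots,v_{J+1}$ in the range of $\Pi_{2N+3}$. With the unit vectors $\hat g_j=\sum_{n\in I_j}\beta_ng_n$, we define

$$Su=\frac\sigma2\sum_{j=1}^J\big(\langle v_j,u\rangle\,\hat g_j-\langle v_{j+1},u\rangle\,g_{e_j}\big).$$

Both families $(\hat g_j)$ and $(g_{e_j})$ are orthonormal, so $\|S\|\le\sigma$.

*The choice of the vectors.* When state call $n$ has been submitted, we fix $g_n$ orthogonal to $g_0,\dots,g_{n-1}$ and to all elements of $Y$ submitted so far in calls of either kind. If $n=e_j$, we then fix $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and to all controls submitted so far. After termination we fix $g_N$ and $v_{J+1}$ by the same rules, and also require $v_{J+1}\perp\hat u$. Each $v_j$ is subject to at most $2N+2$ orthogonality conditions, so it can be found in the range of $\Pi_{2N+3}$.

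*The answers.* Consider state call $n\in I_j$ with input $(y,u)$. Then $u\perp v_i$ for $i>j$, and $y\perp g_i$ for $i\ge n$. Put $t=\frac\sigma2\langle v_j,u\rangle$. The only part of $y-Su$ that is not yet determined is

$$-t\sum_{i\in I_j,\ i>n}\beta_ig_i.$$

We return $y-Su$ with this part omitted. If $n=e_j$, the answer is exact. Otherwise the error has norm $|t|\eta_nR_n$, while the component of $y-Su$ in $\operatorname{span}\{g_i:i\in I_j,\ i\ge n\}$ has norm $|t|R_n$. The answer is therefore admissible.

Consider an adjoint call made after exactly $n$ state calls, where $n\in I_j$. Its input $y$ is orthogonal to $g_i$ for $i\ge n$. Hence $S^\star y$ involves only $g_0,\dots,g_{n-1}$ and $v_1,\dots,v_j$, which are already fixed. We return it exactly.

*The solution.* We have $u_\star=\sum_jt_jv_j$ with coefficients $t_j$. In the basis $(v_j)$, the restriction of $I+S^\star S$ is tridiagonal and positive definite. Its diagonal entries are at most $3/2$, and the first is at most $5/4$. Its off-diagonal entries are

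$$\langle Sv_j,Sv_{j+1}\rangle=-\tfrac14\sigma^2R_{e_j}\le0.$$

Such a matrix has an entrywise nonnegative inverse, so all $t_j\ge0$. Its rows then give $t_1\ge\frac45\epsilon$ and $t_{j+1}\ge\vartheta R_{e_j}t_j$. There are $J-1$ accurate indices below $N$, and therefore

$$\|\hat u-u_\star\|\ge t_{J+1}\ge\tfrac45\,\epsilon\,\vartheta^J\prod_{j=1}^JR_{e_j}=\tfrac45\,\epsilon\,\vartheta\prod_{n=0}^{N-1}\max\{\eta_n,\vartheta\}.$$

The claim follows from $\|z_\star\|\le3\epsilon$. □

**Corollary 7.2.** *Let $s>0$, and let $(\eta_n)$ be nonincreasing in $[0,1[$. Consider the problems (18) that satisfy (17) with $C_S=1$. On this class, the worst-case relative error $\|\hat u-u_\star\|/\|z_\star\|$ of any black-box method as in Theorem 7.1 is at least $\mathcal R_N^{1+o(1)}$ as $N\to\infty$.*

*Proof.* Take $\sigma=(2N+3)^{-s}$ in Theorem 7.1. Then (17) holds with $C_S=1$.

If $\eta_\infty>0$, the product in the theorem is at least $\prod_{n<N}\eta_n\ge C^{-1}\mathcal R_N$.

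If $\eta_\infty=0$, we use $\vartheta(n+1)^{2s}\le1$ for $n<N$ and $N!\ge(N/e)^N$ to obtain

$$\prod_{n<N}\max\{\eta_n,\vartheta\}\ge\mathcal R_N\,\vartheta^N(N!)^{2s}\ge C^{-N}\mathcal R_N.$$

In this case $\mathcal R_N^{1/N}\to0$, so $C^{-N}=\mathcal R_N^{o(1)}$.

In both cases the prefactor $\vartheta/4$ decays only polynomially and is $\mathcal R_N^{o(1)}$. □

The constants in Theorem 6.2(c) are uniform on this class, so the upper and lower bounds match for every nonincreasing tolerance sequence. In particular, tolerances of order $k^{-2s}$ already give the same worst-case rate as exact solves, up to the $o(1)$ in the exponent.

**Remark 7.3.** With $\sigma=1$ and $\eta_n=0$, Theorem 7.1 gives a relative error of at least $6^{-N}/24$. Thus no superlinear bound in the number of solves can follow from the constants of Assumption 2.1 alone, even if all solves are exact.

## 8. Application to optimal control

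Let $\Omega\subset\mathbb R^D$, $D\le3$, be a bounded domain, and let $Y=P=H_0^1(\Omega)$ and $U=L_2(\Omega)$. For $\alpha>0$ and $y_d\in L_2(\Omega)$ we consider

$$\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{s.t.}\quad-\Delta y+y^3=u.$$

Since $H_0^1(\Omega)$ embeds into $L_4(\Omega)$, the constraint is a continuous polynomial map into $H^{-1}(\Omega)$. The operator $A(x)=-\Delta+3y^2$ is an isomorphism by the Lax–Milgram lemma. Hence Assumption 2.1 holds at every stationary point that satisfies the second order sufficient condition.

Let $(\varphi_i)$ be the Dirichlet eigenfunctions of $-\Delta$. By Weyl's law, their eigenvalues satisfy $\Lambda_i\ge C^{-1}i^{2/D}$. The operator $B$ is the embedding of $L_2(\Omega)$ into $H^{-1}(\Omega)$, so

$$\|B(I-\Pi_n)\|\le C\Lambda_{n+1}^{-1/2}\le C(n+1)^{-1/D}.$$

Because $L_{yu}=0$, both $S$ and $Q$ are bounded operators composed with $B$. Thus (17) holds with $s=1/D$. For starting points near $z_\star$ we obtain two conclusions.

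- With $\eta_k=\frac12(k+1)^{-2/D}$, the iterates $z_k$ converge Q-superlinearly. After $N$ state and $N$ adjoint solves the error is at most $N^{-(2/D-o(1))N}$. A linearly convergent solver reaches this tolerance in $O(\log k)$ cycles.
- With a single cycle of a stationary solver of spectral radius $\rho<1$ per call, the error after $N$ state and $N$ adjoint cycles is at most $(\rho+o(1))^N$.

Neither asymptotic rate depends on $\alpha$. The neighborhood of convergence and the lower order terms do depend on it. The lower bound of Section 7 concerns the class defined by (17), not this individual problem.
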